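\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{R\'enyi Strong Data Processing and the Exponential Cost of Simulating Noisy Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strong data processing inequalities (SDPI) for R\'enyi divergence are normally used to prove impossibility results. We show that a suitable extension of them has a matching coding theorem. Let $K$ be a channel between finite alphabets with positive entries. A simulator reads a random number $N$ of independent samples from an unknown distribution $\nu$, and must return $n$ independent samples whose law is exactly $\nu K$. For every $\theta>0$, we determine the least exponential growth rate of $\ex[e^{\theta N}]$ as $n\to\infty$, both at a given input law of full support and in the worst case. The answer is a single-letter SDPI constant for R\'enyi divergences of all orders $\alpha\ge1$, in which several reference distributions are allowed and the first argument may be a complex vector. Orders above one and vectors outside the probability simplex are both needed, already for the binary symmetric channel. The proof rests on a theorem about representing large powers of a polynomial with nonnegative coefficients on the simplex.
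\end{abstract}

\section{Introduction}

A channel $K$ cannot increase the R\'enyi divergence
\[
D_\alpha(\nu\|\mu)=\frac1{\alpha-1}\log\sum_x\nu(x)^\alpha\mu(x)^{1-\alpha}.
\]
The fraction that can survive is measured by the SDPI constants
\[
\eta_\alpha(\mu,K):=\sup_{\nu\ne\mu}\frac{D_\alpha(\nu K\|\mu K)}{D_\alpha(\nu\|\mu)},\qquad
\eta_\alpha(K):=\sup_\mu\eta_\alpha(\mu,K).
\]
Jin, Esposito and Gastpar \cite{jeg} proved that $\eta_\alpha$ is bounded below by the constant $\eta_{\chi^2}$ of the $\chi^2$-divergence, and located the extremal distributions for $\alpha=2$. Vandenbroucque, Esposito and Gastpar \cite{veg} proved monotonicity in the order for $\alpha\ge1$. They also showed that, for $\alpha>1$, one has $\eta_\alpha(K)<1$ exactly when the rows of $K$ have a common support. R\'enyi contraction has been applied to noisy functions \cite{aho} and to communication converses \cite{me}. These applications use an SDPI as a bound. One would also like a task whose optimal cost is \emph{equal} to a R\'enyi contraction constant.

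Contraction suggests that $n$ noisy samples are worth fewer than $n$ clean ones, and we take this literally. An \emph{$n$-simulator} of $K$ reads independent samples from an unknown distribution $\nu$, one at a time. It may use private randomness. For every $\nu$, it must stop after an almost surely finite number $N$ of samples and return a word with law exactly $(\nu K)^{\otimes n}$. As in Campbell's coding theorem for R\'enyi entropy \cite{campbell}, we charge an exponential average:
\[
C_n(\theta;\mu,K):=\inf\frac{\log\ex_\mu[e^{\theta N}]}{n\theta},\qquad
C_n(\theta;K):=\inf\,\sup_\mu\frac{\log\ex_\mu[e^{\theta N}]}{n\theta}.
\]
Both infima are over all $n$-simulators. In particular, the simulator in the first one is evaluated at $\mu$ but must be exact for every $\nu$. The classical construction is Doeblin's decomposition, which reads a fresh sample for each output with probability $\tau=1-\sum_y\min_xK(y|x)$. Its cost is $\theta^{-1}\log(1-\tau+\tau e^\theta)$.

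Exact simulation from an unknown source is the Bernoulli factory problem \cite{ko}. Nacu and Peres \cite{np} showed that exponential tails for $N$ correspond to analyticity of the target, without determining the best exponent. Huber \cite{huber} and Mendo \cite{mendo} bounded the mean of $N$. When $\nu$ is known to lie in a \emph{finite} set and $N$ is deterministic, simulation in large samples is governed by R\'enyi divergences. This is due to Mu, Pomatto, Strack and Tamuz \cite{mpst} for two distributions, and to Farooq, Fritz, Haapasalo and Tomamichel \cite{ffht} for finitely many. These two results are the closest to ours. On the whole simplex, further obstructions appear, because an exact identity between probabilities continues analytically to complex inputs.

We therefore define a \emph{R\'enyi tuple} $R$ to consist of a complex vector $w$ with $\sum_xw(x)=1$, strictly positive distributions $\nu_1,\dots,\nu_J$, and weights $\beta_1,\dots,\beta_J>0$, where $J\ge0$. Its order is $\alpha=1+\sum_j\beta_j$, and we set
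\begin{equation}
R_x:=|w(x)|^\alpha\prod_j\nu_j(x)^{-\beta_j},\qquad \Psi(R):=\log\sum_xR_x.
\end{equation}
The tuple $RK$ is obtained by applying $K$ to $w$ and to every $\nu_j$. If $w$ is a distribution and $J=1$, then $\Psi(R)=(\alpha-1)D_\alpha(w\|\nu_1)$, so $\Psi(RK)/\Psi(R)$ is the ratio that defines $\eta_\alpha$. If $w$ is a distribution and $J>1$, one obtains multivariate divergences of the kind used in \cite{mpst,ffht}.

In this paper, we prove that R\'enyi tuples are the only obstructions. For finite alphabets, every $K$ with positive entries, every strictly positive $\mu$ and every $\theta>0$,
\begin{align}
\lim_{n\to\infty}C_n(\theta;\mu,K)&=\frac1\theta\sup\big\{\Psi(RK):R_x\le e^\theta\mu(x)\text{ for all }x\big\},\label{eq:main1}\\
\lim_{n\to\infty}C_n(\theta;K)&=\sup_{R:\,0<\Psi(R)\le\theta}\frac{\Psi(RK)}{\Psi(R)}.\label{eq:main2}
\end{align}
Once unused output letters are deleted, positivity of $K$ is the condition under which $\eta_\alpha(K)<1$ for $\alpha>1$. The lower bound is short, and most of the work goes into the construction of simulators. The construction is asymptotic and gives no bound on the block length needed. We end with the binary symmetric channel. With uniform input, we estimate \eqref{eq:main1} closely but do not obtain a closed form.

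\section{Preliminaries and Notations}

The alphabets $\XX=\{1,\dots,d\}$, $d\ge2$, and $\YY$ are finite, and $K(y|x)>0$ for all $x,y$. We write $\PP$ for the distributions on $\XX$ and $\PP_*$ for the strictly positive ones. Inequalities, products, powers and moduli of vectors are taken coordinatewise. Let
\[
s(z):=\sum_xz_x,\qquad \HH:=\{w\in\CC^d:s(w)=1\},\qquad K_y(z):=\sum_xz_xK(y|x).
\]
For a word $v=(y_1,\dots,y_n)$, let $K_v:=\prod_iK_{y_i}$. We denote by $\RR_+[z]$ the set of polynomials with nonnegative coefficients.

A R\'enyi tuple acts on nonzero $g\in\RR_+[z]$ by
\[
R[g]:=|g(w)|^\alpha\prod_jg(\nu_j)^{-\beta_j},
\]
and $R[0]:=0$. This quantity depends only on the values of $g$ on $\HH$. It is multiplicative and fixes constants. It is also subadditive, by H\"older's inequality applied to $|g(w)|=R[g]^{1/\alpha}\prod_jg(\nu_j)^{\beta_j/\alpha}$. Consequently,
\begin{equation}
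R[g]\le g(R_1,\dots,R_d).\label{eq:sub}
\end{equation}
Since $(RK)_y=R[K_y]$ and $\sum_yK_y=s$, we obtain $0\le\Psi(RK)\le\Psi(R)$.

We treat \eqref{eq:main1} and \eqref{eq:main2} together. For vectors $z\ge0$, fix one of the two settings
\[
\mathcal A=\{\mu\}\subset\PP_*,\quad \|z\|=\max_x\frac{z_x}{\mu(x)},\qquad\text{or}\qquad \mathcal A=\PP,\quad\|z\|=s(z).
\]
In both, $\|z\|\ge s(z)$, and $\|z\|\le e^\theta$ if and only if $z\le e^\theta\lambda$ for some $\lambda\in\mathcal A$. Let $C_n(\theta)$ be the corresponding cost, let $\|R\|$ be the norm of $(R_x)_x$, and define
\begin{equation}
F(\theta):=\sup\{\Psi(RK):\|R\|\le e^\theta\}\in[0,\theta].
\end{equation}
By Carath\'eodory's theorem for the vector $\sum_j\beta_j(1,\log\nu_j,\log\nu_jK)$, it suffices to take $J\le|\XX|+|\YY|+1$.

We call a function $u$ on the nonnegative orthant \emph{g-convex} if it is nondecreasing and $u(z^tz'^{1-t})\le tu(z)+(1-t)u(z')$ for $0<t<1$. Its \emph{lift} is the function $\zeta\mapsto u(|\zeta|^2)$ of a complex vector. It is standard that a continuous $u$ is g-convex if and only if its lift is plurisubharmonic (psh). In that case $\zeta\mapsto u(|\zeta|)$ is psh too.

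We also use homogeneous coordinates $\bz=(z_0,z)$ on the complex projective space $\mathbb P^d$. We write
\[
S:=z_0+s(z),\qquad V:=\{s(z)=z_0\}\subset\mathbb P^d,\qquad \Delta:=\{\bz\ge0:S=1\}\subset\mathbb P^d.
\]
Sections of $\mathcal O(m)$ are functions on $\CC^{d+1}\setminus\{0\}$ that are homogeneous of degree $m$. The holomorphic ones are the homogeneous polynomials. We rely on three published results.

\begin{itemize}
\item[(A)] \emph{P\'olya \cite{polya}.} If a real homogeneous polynomial $P(\bz)$ is positive on $\Delta$, then $S^LP$ has nonnegative coefficients for all large $L$.
\item[(B)] \emph{Tan and To \cite{tanto}, building on \cite{cd}.} Let $P(\bz)$ be a real homogeneous polynomial such that $P$ and all its first partial derivatives are positive on $\Delta$. Suppose that $|P(\bw)|<P(|\bw|)$ on $\mathbb P^d\setminus\Delta$. Then $P^m$ has positive coefficients for all large $m$.
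\item[(C)] \emph{H\"ormander's estimate; see \cite{demailly}, applied to $\mathcal O(m+d+1)$.} Let $\Phi$ be continuous and psh on $\CC^{d+1}\setminus\{0\}$, with $\Phi(t\bw)=\Phi(\bw)+m\log|t|$ for an integer $m\ge0$. Give $\mathcal O(m)$ the norm $|\cdot|e^{-\Phi}$ and $\mathbb P^d$ the Fubini--Study metric. For every smooth $\bar\partial$-closed $(0,1)$-form $f$ with values in $\mathcal O(m)$, there is a smooth section $q$ with $\bar\partial q=f$ and $\|q\|_{L^2}\le C_d\|f\|_{L^2}$. The constant depends only on $d$.
\end{itemize}

\section{Lower Bound for the Simulation Cost}

In this section, we show that every R\'enyi tuple bounds the cost from below at every block length. The argument combines H\"older's inequality with analytic continuation, which was brought to Bernoulli factories in \cite{np}.

\begin{thm}[Lower bound]\label{thm:lower}
For all $n\ge1$ and $\theta>0$, we have $C_n(\theta)\ge F(\theta)/\theta$.
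\end{thm}
\begin{proof}
Fix an $n$-simulator. Under $\nu$, the probability that it reads exactly $x_1,\dots,x_m$ and returns $v$ is $\gamma(x^m,v)\prod_i\nu(x_i)$, where $\gamma\ge0$ does not depend on $\nu$. The power series
\[
G_v(z):=\sum_{m\ge0}\sum_{x^m}\gamma(x^m,v)\,z_{x_1}\cdots z_{x_m}
\]
satisfy $G_v=K_v$ on $\PP$ and $\sum_vG_v(e^\theta\lambda)=\ex_\lambda[e^{\theta N}]$.

Let $\|R\|\le e^\theta$, and choose $\lambda\in\mathcal A$ with $(R_x)_x\le e^\theta\lambda$. We may assume that $\ex_\lambda[e^{\theta N}]<\infty$. By H\"older's inequality,
\begin{equation}
G_v(|w|)\le G_v(e^\theta\lambda)^{1/\alpha}\prod_jK_v(\nu_j)^{\beta_j/\alpha}<\infty.\label{eq:holder}
\end{equation}

We claim that $G_v(w)=K_v(w)$. This is clear if $w\in\PP$. Otherwise $s(|w|)>1$, and we restrict to the coordinates where $w_x\ne0$. The convex set $\HH\cap\{|z|<|w|\}$ contains $p=|w|/s(|w|)$. On this set $G_v$ is holomorphic, and it agrees with $K_v$ at the real points near $p$. Hence the two agree on the whole set. Since $G_v$ is continuous on $\{|z|\le|w|\}$, the claim follows by moving from $p$ to $w$ along a segment.

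Thus $|K_v(w)|\le G_v(|w|)$, and \eqref{eq:holder} gives $R[K_v]\le G_v(e^\theta\lambda)$. Summing over $v\in\YY^n$ yields $e^{n\Psi(RK)}\le\ex_\lambda[e^{\theta N}]$.
\end{proof}

The construction will need a little room in $\theta$, which the next lemma provides.

\begin{lem}\label{lem:cont}
The function $F$ is right-continuous on $(0,\infty)$.
\end{lem}
\begin{proof}
For $\theta'>\theta$, define $\delta$ by $(1-\delta)e^{\theta'}+\delta=e^\theta$, and let $\delta':=\delta/\min_{x,y}K(y|x)$. Take $\theta'$ so close to $\theta$ that $\delta'<1$. Fix $\mu\in\mathcal A\cap\PP_*$, and let $T$ be the kernel that keeps its input with probability $1-\delta$ and otherwise draws from $\mu$. Since $TK\le(1+\delta')K$ entrywise, we can write $K=(1-\delta')TK+\delta'K'$ with $K'$ a Markov kernel.

If $\|R\|\le e^{\theta'}$, then \eqref{eq:sub} gives $(RT)_x\le(1-\delta)R_x+\delta\mu(x)$, so $\|RT\|\le e^\theta$. By subadditivity,
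\[
e^{\Psi(RK)}\le e^{\Psi(RTK)}+\delta'e^{\Psi(R)}\le e^{F(\theta)}+\delta'e^{\theta'}.
\]
As $F$ is nondecreasing and $\delta'\to0$ when $\theta'\downarrow\theta$, the result follows.
\end{proof}

\section{Positive Representations of Large Powers}

The proof of Theorem~\ref{thm:lower} shows what a good simulator must supply. It must represent $K_v$ on $\HH$ by a series that has nonnegative coefficients and is small on $\{\|z\|\le e^\theta\}$. In this section, we construct such representations for large powers of one polynomial.

Throughout the section, $g\in\RR_+[z]$ is homogeneous of degree $k\ge1$ and positive on $\PP$. We fix $0<\theta<\theta'$ and $c\in\RR$, and assume that
\begin{equation}
R[g]\le e^c\quad\text{whenever}\quad\|R\|\le e^{\theta'}.\label{eq:hyp}
\end{equation}
We first turn \eqref{eq:hyp} into an analytic g-convex function $U$. We then approximate $e^{nU}$ by a polynomial that equals $g^n$ on $\HH$, and finally apply (B). The following local estimate will be used in dimensions $d$ and $d+1$.

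\begin{lem}\label{lem:taylor}
Let $\phi$ be holomorphic and bounded on a neighborhood of $\PP$ in $\HH$. Let $u$ be g-convex and smooth on $\RR_+^d\setminus\{0\}$, with $u=\phi$ on $\PP$. Then, for $w\in\HH$ with $\sigma:=s(|w|)\le1+\varepsilon_0$,
\[
\re\phi(w)\le u(|w|)+C(\sigma-1)^{3/2}.
\]
The constants $C,\varepsilon_0>0$ depend only on the neighborhood and on the bound for $\phi$, and not on $u$.
\end{lem}
\begin{proof}
By continuity, we may assume that no coordinate of $w$ vanishes. Extend $\phi$ by $\phi(z):=\phi(z/s(z))$. Let $p:=|w|/\sigma\in\PP_*$, and write $w/\sigma=p-t+iy$ with real vectors $t,y$. Then
\[
t\ge0,\qquad y_x^2\le2p_xt_x,\qquad s(y)=0,\qquad s(t)=1-1/\sigma.
\]
With all derivatives taken at $p$, Taylor's formula gives
\[
\re\phi(w)=\phi(p)-\nabla\phi\cdot t-\tfrac12y^\top\nabla^2\phi\,y+O\big((\sigma-1)^{3/2}\big).
\]
Since $u=\phi$ on $\PP$, we have $y^\top\nabla^2\phi\,y=y^\top\nabla^2u\,y$. For the same reason, all coordinates of $\nabla u-\nabla\phi$ are equal, and their common value is $a:=p\cdot\nabla u\ge0$. By g-convexity,
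\[
-y^\top\nabla^2u\,y\le\sum_x(\partial_xu)\,y_x^2/p_x\le2\nabla u\cdot t.
\]
Hence $\re\phi(w)\le u(p)+a(1-1/\sigma)+O((\sigma-1)^{3/2})$. Finally, $u(p)+a(1-1/\sigma)\le u(p)+a\log\sigma\le u(\sigma p)$, again by g-convexity.
\end{proof}

Fix $\varepsilon_*>0$ so small that $\hat g(\bz):=g(z)+\varepsilon_*(z_0^k-s(z)^k)$ is positive on $\Delta$. Note that $\hat g=g$ on $V$.

\begin{lem}\label{lem:potential}
For every rational $\delta\in(0,1)$, there are a rational $D>k$ and a real polynomial $h$ such that the function
\begin{equation}
U(\bz):=\log\hat g(\bz)+(D-k)\log\frac S2+\frac{s(z)-z_0}{S}\,h\Big(\frac{\bz}{S}\Big)\label{eq:U}
\end{equation}
on $\RR_+^{d+1}\setminus\{0\}$ has the following properties.
\begin{itemize}
\item[(a)] $U-\delta\log S$ is g-convex.
\item[(b)] $|w_0|^{D-k}|g(w)|<e^{U(|\bw|)}$ on $V\setminus\Delta$.
\item[(c)] $U(1,z)\le c+5\delta\theta$ whenever $z\ge0$ and $\|z\|\le e^\theta$.
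\end{itemize}
\end{lem}
\begin{proof}
\emph{Step 1: a convex envelope.} Let $\psi(z):=c+M(\log\|z\|-\theta)_+$. If the integer $M\ge k$ is large enough, every tuple satisfies
\begin{equation}
\log R[g]\le\psi(R_1,\dots,R_d).\label{eq:psi}
\end{equation}
Indeed, this follows from \eqref{eq:hyp} when $\|R\|\le e^{\theta'}$. Otherwise it follows from \eqref{eq:sub}, which gives $\log R[g]\le k\log\|R\|+O(1)$. For $z\ge0$, define
\[
u_1(z):=\inf\Big\{\gamma_0\psi(r)+\sum_{j\ge1}\gamma_j\log g(\nu_j):\ z\le r^{\gamma_0}\prod_{j\ge1}\nu_j^{\gamma_j}\Big\}.
\]
The infimum is over $r\in(0,\infty)^d$, finitely many $\nu_j\in\PP_*$, and positive weights $\gamma_0,\gamma_1,\dots$ with sum one.

The function $u_1$ is bounded below, is at most $\psi$, and is g-convex because $\psi$ is. It is upper semicontinuous, since enlarging $r$ slightly makes a decomposition valid on a neighborhood of $z$. It is lower semicontinuous, since all points near $z$ dominate $(1-\varepsilon)z$ and the convex function $\tau\mapsto u_1(e^\tau z)$ is continuous.

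Let $w\in\HH$. A decomposition of $z=|w|$ defines a tuple with $\beta_j=\gamma_j/\gamma_0$ and $R_x\le r_x$. Multiplying \eqref{eq:psi} by $\gamma_0$ and taking the infimum gives
\begin{equation}
\log|g(w)|\le u_1(|w|),\qquad w\in\HH.\label{eq:obstacle}
\end{equation}
Letting $\gamma_0\downarrow0$ shows that $u_1\le\log g$ on $\PP_*$. Hence $u_1=\log g$ on $\PP$.

Now choose $b\le\min_\PP\log g$ with $b+(M+1)\theta\le c$, and set
\[
u_2:=\max\{u_1+\delta\log s,\ b+(M+1)(\log s)_+\}.
\]
This function is continuous and g-convex, equals $\log g$ on $\PP$, and still satisfies \eqref{eq:obstacle}. It is at most $c+\delta\theta$ on $\{\|z\|\le e^\theta\}$. It equals $b$ near the origin and $b+(M+1)\log s$ outside a compact set.

\emph{Step 2: smoothing.} Let $v_2$ be the lift of $u_2$, and let $\varphi$ be its restriction to the unit sphere of $\CC^d$. Then $\varphi(\zeta)=\log g(|\zeta|^2)$ is smooth. Define
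\[
v_3(\zeta):=\iint v_2(e^\tau A\zeta)\,\kappa(A)\,\kappa'(\tau)\,dA\,d\tau.
\]
Here $\kappa$ is a smooth, conjugation-invariant probability density on the unitary group of $\CC^d$, supported near the identity. Likewise, $\kappa'$ is a smooth even probability density on $\RR$, supported near zero.

The function $v_3$ is psh and coincides with $v_2$ near the origin and outside a compact set. It is smooth, because the maps $e^\tau A$ act transitively on $\CC^d\setminus\{0\}$. It is invariant under the torus of diagonal unitary matrices, by the conjugation invariance of $\kappa$.

For fixed $\kappa$, convolution with $\kappa$ maps $C^0$ continuously into $C^2$ on the sphere. Hence, as the support of $\kappa'$ shrinks, the restriction of $v_3$ to the sphere tends to $\kappa*\varphi$ in $C^2$. As the support of $\kappa$ shrinks, $\kappa*\varphi$ tends to $\varphi$ in $C^2$. Choosing first $\kappa$ and then $\kappa'$, we can therefore make both $\sup|v_3-v_2|$ and the $C^2$ norm of
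\[
E(\zeta):=\xi(\|\zeta\|_2)\,(\varphi-v_3)(\zeta/\|\zeta\|_2)
\]
arbitrarily small. Here $\xi$ is a fixed smooth function supported in $(1/2,2)$ with $\xi(1)=1$.

Let $\omega(\zeta):=\log((1+\|\zeta\|_2^2)/2)$, which is strictly psh and vanishes on the sphere. When $E$ is small, $v_3+E+\delta\omega$ is psh. Let $u_3$ be the function whose lift is $v_3+E+3\delta\omega$. Then $u_3=\log g$ on $\PP$.

\emph{Step 3: polynomial approximation.} Set $D:=M+1+3\delta$ and $\tilde U(\bz):=D\log z_0+u_3(z/z_0)$. By the explicit form of $v_3$ at infinity, the lift of $\tilde U$ extends smoothly to $\CC^{d+1}\setminus\{0\}$. Moreover, $\tilde U-2\delta\log S$ is g-convex.

The lift of $\tilde U-\log\hat g-(D-k)\log(S/2)$ is a smooth function on $\mathbb P^d$. It vanishes on the zero set of the lift of $(s(z)-z_0)/S$, which is a regular level set. The quotient of the two lifts is therefore smooth and torus-invariant. Approximate this quotient in $C^2$ by a real polynomial on the unit sphere of $\CC^{d+1}$, and average over the torus. The result is the lift of $h(\bz/S)$ for a real polynomial $h$, which defines $U$.

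The lift of $\log S$ is the Fubini--Study potential. So $\delta\log S$ absorbs any error that is small enough in $C^2(\mathbb P^d)$, and (a) holds. In addition, for any prescribed $\varepsilon>0$, Steps 2 and 3 can be carried out so that
\begin{equation}
\Big|U(1,z)-u_2(z)-3\delta\log\frac{1+s(z)}2\Big|\le\varepsilon\quad\text{for all }z\ge0.\label{eq:close}
\end{equation}
Taking $\varepsilon\le\delta\theta$ gives (c).

\emph{Step 4: strict domination.} Property (b) is trivial when $w_0=0$. Otherwise normalize $w_0=1$, so that $w\in\HH$ and $\sigma=s(|w|)>1$. Apply Lemma~\ref{lem:taylor} with $\phi=\log g$ and $u=U(1,\cdot)-\delta\log((1+s)/2)$. For $\sigma$ close to one, it gives
\[
\log|g(w)|\le U(1,|w|)-\delta\log\frac{1+\sigma}2+C(\sigma-1)^{3/2}.
\]
This proves (b) for $\sigma\le1+\varepsilon_1$, where $\varepsilon_1>0$ depends only on $g$ and $\delta$. For larger $\sigma$, (b) follows from \eqref{eq:obstacle} and \eqref{eq:close}, provided that $\varepsilon<3\delta\log(1+\varepsilon_1/2)$.
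\end{proof}

We can now prove the main result of this section. Cutting off a local holomorphic function and correcting it by (C) is a standard method of complex geometry. Here it serves to verify the hypotheses of (B).

\begin{thm}[Positive representation]\label{thm:positive}
Assume \eqref{eq:hyp}. For every $\varepsilon>0$, there are $n\ge1$ and $G\in\RR_+[z]$ such that $G=g^n$ on $\HH$, and $G(z)\le e^{n(c+\varepsilon)}$ for all $z\ge0$ with $\|z\|\le e^\theta$.
\end{thm}
\begin{proof}
Take $U$ from Lemma~\ref{lem:potential} with $5\delta\theta<\varepsilon$. The function $W(\bw):=U(|\bw|)$ is continuous and psh, and $W(t\bw)=W(\bw)+D\log|t|$. We consider large $n$ for which $nD$ is an integer, and put $g_n(\bz):=z_0^{n(D-k)}g(z)^n$.

The sets $\Omega_r:=\{\bw:S=1,\ \|\bw\|_1<1+r\}$ form a neighborhood basis of $\Delta$ in $\mathbb P^d$. For small $r$, formula \eqref{eq:U} extends $U$ holomorphically to $\Omega_r$. Thus $e^{nU}$ is a holomorphic section of $\mathcal O(nD)$ over $\Omega_r$, and it equals $g_n$ on $V\cap\Omega_r$. Apply Lemma~\ref{lem:taylor} in dimension $d+1$ to $u=U-\delta\log S$. After decreasing $r$, we obtain
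\begin{equation}
\re U(\bw)\le W(\bw)-\frac\delta2\log\|\bw\|_1\quad\text{on }\Omega_r.\label{eq:decay}
\end{equation}

\emph{Step 1: an exact polynomial approximation.} By \eqref{eq:decay}, property (b) and compactness, there are $\gamma_0>0$ and an open neighborhood $O$ of $V\setminus\Omega_{r/4}$ such that
\begin{equation}
|e^{nU}|\le e^{n(W-\gamma_0)}\ \text{ on }\Omega_r\setminus\Omega_{r/4},\qquad |g_n|\le e^{n(W-\gamma_0)}\ \text{ on }O.\label{eq:small}
\end{equation}
Fix smooth cutoffs $\xi_1,\xi_2:\mathbb P^d\to[0,1]$. Let $\xi_1$ be supported in $\Omega_r$, equal to one on $\Omega_{r/2}$, and invariant under complex conjugation. Let $\xi_2$ be supported in $O\cup\Omega_{r/4}$ and equal to one near $V$. The smooth section
\[
\tilde P:=\xi_1e^{nU}+(1-\xi_1)\xi_2\,g_n
\]
equals $g_n$ on $V$, and
\[
\bar\partial\tilde P=(e^{nU}-\xi_2g_n)\,\bar\partial\xi_1+(1-\xi_1)\,g_n\,\bar\partial\xi_2.
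\]

Near $V$, only the term $(e^{nU}-g_n)\bar\partial\xi_1$ remains, and its holomorphic factor vanishes on $V$. Therefore $f:=\bar\partial\tilde P/(s(z)-z_0)$ is a smooth $\bar\partial$-closed form with values in $\mathcal O(nD-1)$. Use the weight $\Phi:=(n-1/D)W$. For large $n$, the pointwise norm of $f$ is at most $e^{-n\gamma_0/2}$. Away from $V$, this follows directly from \eqref{eq:small}. Near $V$, it follows from \eqref{eq:small} and the maximum principle on small discs transversal to $V$, whose size is independent of $n$.

By (C), there is a smooth $q$ with $\bar\partial q=f$ and $\|q\|_{L^2}\le Ce^{-n\gamma_0/2}$. On a coordinate ball $B$, the Bochner--Martinelli formula gives the unweighted estimate
\[
\sup_{B/2}|q|\le C_B\big(\|q\|_{L^2(B)}+\sup_B|\bar\partial q|\big).
\]
Cover $\mathbb P^d$ by finitely many balls $B/2$ such that $W$, in a local trivialization, oscillates by less than $\gamma_0/4$ on $B$. It follows that the weighted pointwise norm of $q$ is at most $Ce^{-n\gamma_0/4}$.

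The section $P:=\tilde P-(s(z)-z_0)q$ is holomorphic, so it is a homogeneous polynomial of degree $nD$. With $\gamma:=\gamma_0/5$ and $n$ large,
\begin{equation}
P=g_n\ \text{ on }V,\qquad |P-\xi_1e^{nU}|\le e^{n(W-\gamma)}\ \text{ on }\mathbb P^d.\label{eq:P}
\end{equation}
Replacing $P(\bw)$ by $\frac12(P(\bw)+\overline{P(\bar\bw)})$ preserves \eqref{eq:P}, so we may take $P$ real.

\emph{Step 2: positivity.} Choose $r'\le r/2$ such that $\re U\ge W-\gamma/2$ on $\Omega_{r'}$. There, $P=e^{nU}(1+O(e^{-n\gamma/2}))$. Thus $P>0$ on $\Delta$, and $U_n:=\frac1n\log P$ tends to $U$ uniformly on $\Omega_{r'}$. By Cauchy's estimates, the derivatives also converge on $\Delta$. The lift of $U_n-U$ therefore tends to zero in $C^2(\mathbb P^d)$. By (a), the function $U_n-\frac\delta2\log S$ is g-convex for large $n$. In particular, all first partial derivatives of $P$ are positive on $\Delta$.

Lemma~\ref{lem:taylor} applies to this function with constants independent of $n$. It gives $|P(\bw)|<P(|\bw|)$ on $\Omega_{r''}\setminus\Delta$, for some $r''>0$ independent of $n$. Outside $\Omega_{r''}$, \eqref{eq:decay} and \eqref{eq:P} give $|P|\le2e^{n(W-\gamma')}$ for a fixed $\gamma'>0$, while $P(|\bw|)\ge e^{nW(\bw)}/2$. So $P$ satisfies the hypotheses of (B) for large $n$.

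Fix such an $n$, large enough that $2e^{5n\delta\theta}\le e^{n\varepsilon}$. By (B), $G(z):=P(1,z)^m$ belongs to $\RR_+[z]$ for some $m$. By \eqref{eq:P} and (c), it equals $g^{nm}$ on $\HH$ and is at most $e^{nm(c+\varepsilon)}$ on $\{\|z\|\le e^\theta\}$.
\end{proof}

\section{The Optimal Simulation Cost}

A representation with nonnegative coefficients need not come from a stopping rule, as further consistency conditions must hold \cite[Proposition 3]{np}. We show that, over many repetitions, they can be met at a negligible cost.

\begin{lem}\label{lem:stop}
For $v\in\YY^m$, let $G_v\in\RR_+[z]$ satisfy $G_v=K_v$ on $\HH$, and let $G:=\sum_vG_v$. Then
\[
\limsup_{n\to\infty}C_n(\theta)\le\frac1{m\theta}\log\max_{\lambda\in\mathcal A}G(e^\theta\lambda).
\]
\end{lem}
\begin{proof}
Fix $M>\max\{m,\deg G\}$ and $\varepsilon\in(0,1)$. Let $\tilde G_v:=(1-\varepsilon)G_v+\varepsilon s^{M-m}K_v$, with sum $\tilde G=(1-\varepsilon)G+\varepsilon s^M$. Since $G=1$ on $\HH$, the quotient $B:=(\tilde G-1)/(s-1)$ is a polynomial. Its top-degree part is $\varepsilon s^{M-1}$. On the orthant, $G-1$ is nonnegative where $s\ge1$ and nonpositive where $s\le1$, so $B\ge\varepsilon$.

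Applying (A) to the homogenization of $B$, we find $L$ such that $hB\in\RR_+[z]$, where $h:=((1+s)/2)^L$. For $\ell\ge1$, let $T:=h\tilde G^\ell$ and
\[
Z:=\frac{T-1}{s-1}=\frac{h-1}{s-1}+hB\,(1+\tilde G+\dots+\tilde G^{\ell-1})\in\RR_+[z].
\]
Write $T_a$ and $Z_a$ for the coefficients of $z^a$.

The simulator keeps the vector $a$ of counts of the letters read so far. At $a$, it stops with probability $T_a/(T_a+Z_a)$. The identity $T+Z=1+sZ$ and induction on $s(a)$ show that, under $\nu$, it reaches $a$ with probability $(T_a+Z_a)\nu^a$. It therefore stops at $a$ with probability $T_a\nu^a$, and $N\le\deg T$.

On stopping at $a$, it returns $(v_1,\dots,v_\ell)$ with probability equal to the coefficient of $z^a$ in $h\tilde G_{v_1}\cdots\tilde G_{v_\ell}$, divided by $T_a$. The total probability of this output is $\prod_iK_{v_i}(\nu)$, for every $\nu\in\PP$. We have thus built an $m\ell$-simulator with
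\[
\ex_\lambda[e^{\theta N}]=T(e^\theta\lambda)\le e^{L\theta}\,\tilde G(e^\theta\lambda)^\ell.
\]
Take $\ell=\lceil n/m\rceil$ and discard the surplus outputs. Since $L$ does not depend on $\ell$, letting $n\to\infty$ and then $\varepsilon\downarrow0$ proves the lemma.
\end{proof}

\begin{thm}[Optimal cost]\label{thm:main}
Let $K$ be a channel between finite alphabets with positive entries, and let $\theta>0$. In both settings of Section II,
\[
\lim_{n\to\infty}C_n(\theta)=\frac{F(\theta)}\theta.
\]
In particular, \eqref{eq:main1} holds for every $\mu\in\PP_*$.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:lower}, only the upper bound remains. Fix $\theta'>\theta$ and $\varepsilon\in(0,1)$. Choose $k$ so large that every distribution $Q'$ on $\YY$ satisfies $Q'\ge(1-\varepsilon)Q$ for some distribution $Q$ with denominator $k$. To find $Q$, round down every coordinate of $Q'$ except a largest one. Note that $\|Q-Q'\|_1\le2\varepsilon$.

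For each such $Q$, let $g_Q:=\prod_yK_y^{kQ(y)}$, and let $H(Q)$ be the Shannon entropy. If $\|R\|\le e^{\theta'}$, Jensen's inequality gives
\[
\frac1k\log R[g_Q]=\sum_yQ(y)\log R[K_y]\le\Psi(RK)-H(Q)\le F(\theta')-H(Q).
\]
Theorem~\ref{thm:positive} now provides $P_Q\in\RR_+[z]$ with $P_Q=g_Q^{n_0}$ on $\HH$ and
\[
\log P_Q(z)\le n_0k\,(F(\theta')-H(Q)+\varepsilon)\quad\text{for }\|z\|\le e^\theta.
\]
There are finitely many $Q$, so by taking powers we may use the same $n_0$ for all of them.

Let $v\in\YY^m$ have type $Q'$, choose $Q$ as above, and set $\ell:=\lfloor(1-\varepsilon)m/(n_0k)\rfloor$. Then $K_v$ is the product of $g_Q^{n_0\ell}$ and at most $\varepsilon m+n_0k$ further factors $K_y$. Define $G_v$ by replacing $g_Q^{n_0\ell}$ with $P_Q^\ell$. Then $G_v\in\RR_+[z]$ and $G_v=K_v$ on $\HH$.

On $\{\|z\|\le e^\theta\}$, each $K_y$ is at most $e^\theta$. By uniform continuity of the entropy, on this set
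\[
\log G_v\le m\,(F(\theta')-H(Q')+\varepsilon')+O(1),
\]
where $\varepsilon'\to0$ as $\varepsilon\to0$, and the $O(1)$ term does not depend on $m$ or $v$. There are at most $(m+1)^{|\YY|}$ types, and at most $e^{mH(Q')}$ words of type $Q'$. Applying Lemma~\ref{lem:stop} and letting $m\to\infty$ gives
\[
\limsup_{n\to\infty}C_n(\theta)\le\frac{F(\theta')+\varepsilon'}\theta.
\]
Let $\varepsilon\downarrow0$, and then $\theta'\downarrow\theta$ using Lemma~\ref{lem:cont}.
\end{proof}

In the worst case over the input law, the answer takes the usual form of an SDPI constant.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}, Eq.~\eqref{eq:main2} holds.
\end{cor}
\begin{proof}
Take $\mathcal A=\PP$, so that $\log\|R\|=\Psi(R)$. Since $0\le\Psi(RK)\le\Psi(R)$, the supremum in \eqref{eq:main2} is at least $F(\theta)/\theta$. By Jensen's inequality, $C_n(\theta)$ is nondecreasing in $\theta$, and hence so is its limit $F(\theta)/\theta$. If $0<t=\Psi(R)\le\theta$, it follows that $\Psi(RK)/\Psi(R)\le F(t)/t\le F(\theta)/\theta$.
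\end{proof}

We close with two examples. In both, $K=\mathrm{BSC}(\varepsilon)$ with $0<\varepsilon<1/2$, and $\rho:=1-2\varepsilon$.

\begin{exmp}
Let $\mu$ be uniform, and put
\[
A:=1-\rho^2+\rho^2e^{2\theta},\qquad B:=1-\rho+\rho e^\theta.
\]
Doeblin's simulator has cost $\theta^{-1}\log B$. We show that
\begin{equation}
\sqrt A\le e^{F(\theta)}\le\frac12\Big(B+\frac AB\Big)<B.\label{eq:bsc}
\end{equation}
The lower bound comes from $J=0$ and the vector $w$ with coordinates $(1\pm i\sqrt{e^{2\theta}-1})/2$. For the upper bound, note that on $\HH$,
\[
K_y=\varepsilon+\rho z_y,\qquad K_1K_2=\frac{1-\rho^2}4+\rho^2z_1z_2.
\]
If $\|R\|\le e^\theta$, then by \eqref{eq:sub} the numbers $o_y:=R[K_y]$ satisfy $o_y\le B/2$ and $o_1o_2\le A/4$. Expanding $(B/2-o_1)(B/2-o_2)\ge0$ gives the upper bound.

Since $A<B^2\le2A$, Doeblin's simulator is strictly suboptimal for every $\theta$, and the two bounds on $e^{F(\theta)}$ differ by a factor of at most $3/\sqrt8<1.061$. As $\theta\downarrow0$, they show that the optimal cost tends to $\rho^2=\eta_{\chi^2}(\mu,K)$, whereas Doeblin's tends to $\rho$. As $\theta\to\infty$, they give $F(\theta)=\theta+\log\rho+o(1)$. We do not know whether the lower bound in \eqref{eq:bsc} is always an equality.

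Vectors $w$ outside the simplex cannot be omitted from \eqref{eq:main1}. Suppose that $w\in\PP$ and $\|R\|\le e^\theta$. As $\log(\varepsilon+\rho t)$ is convex in $\log t$, there is a function $\kappa t^a$ that lies below $\varepsilon+\rho t$ on $[0,1]$ and touches it at $t=w_y$. Here $\kappa\le1$ and $0\le a\le\rho/(1-\varepsilon)<1$. Hence $R[K_y]\le\kappa R_y^a$, and
\[
\Psi(RK)\le\frac{\rho}{1-\varepsilon}\,\theta+\log2,
\]
which is less than $F(\theta)$ for large $\theta$.
\end{exmp}

\begin{exmp}
Orders above one cannot be omitted either. Let $\mu=\mathrm{Ber}(p)$ with $0<p<1/2$, and write $\eta(t):=\eta_{\chi^2}(\mathrm{Ber}(t),K)$. If $\alpha=1$ and $|w|\le e^\theta\mu$, the Cauchy--Schwarz inequality gives
\[
e^{2\Psi(RK)}\le\sum_y\frac{|K_y(w)|^2}{K_y(\mu)}\le1+\eta(p)\sum_x\frac{|w_x-\mu(x)|^2}{\mu(x)}\le1+\eta(p)(e^{2\theta}-1).
\]
So tuples of order one contribute at most $\eta(p)+O(\theta)$ to \eqref{eq:main1}.

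Now take $J=1$, $\nu_1$ uniform, and $w\in\PP$ proportional to $\mu^{1/\alpha}$. Then $R_x=e^\theta\mu(x)$ with $\theta=(\alpha-1)D_\alpha(w\|\nu_1)$. As $\alpha\downarrow1$, we have $\theta\to0$ and
\[
\frac{\Psi(RK)}\theta\to\frac{D_{\mathrm{KL}}(\mu K\|\nu_1K)}{D_{\mathrm{KL}}(\mu\|\nu_1)}
=\frac{\int_p^{1/2}\eta(t)\frac{t-p}{t(1-t)}\,dt}{\int_p^{1/2}\frac{t-p}{t(1-t)}\,dt}>\eta(p),
\]
because $\eta(t)=4\rho^2t(1-t)/(1-\rho^2(1-2t)^2)$ is strictly increasing on $[p,1/2]$.
\end{exmp}

\end{document}
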